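# A Line Search That Makes Nesterov's Method Superlinear

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The Lassplore algorithm of Liu, Chen and Ye solves sparse logistic regression by Nesterov's method with an adaptive line search. After each iteration it computes one scalar ratio τ and multiplies its curvature estimate by a factor h(τ). We ask whether the choice of this factor alone can make the method converge superlinearly, and we show that it can. We give a randomized choice that stores only a few scalars and leaves the momentum, the projection and the acceptance test unchanged. The O(1/k²) guarantee is preserved on every run. On every nondegenerate problem, in any dimension, the error is almost surely at most exp(−exp(k^{1/10})) for all large k. To our knowledge, earlier line searches for Nesterov's method are only known to converge linearly on such problems, and comparable step size rules for the gradient method have been proved superlinear only on quadratics of very small dimension.

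**Categories and Subject Descriptors:** G.1.6 [Numerical Analysis]: Optimization

**General Terms:** Algorithms, Theory

**Keywords:** Sparse logistic regression, Nesterov's method, adaptive line search, superlinear convergence

## 1. INTRODUCTION

Logistic regression with an ℓ₁-ball constraint selects features while it fits a classifier. Large instances are commonly solved by Nesterov's method [14], which needs only gradients, projections and a few stored vectors. Nemirovski's line search [13] finds its step size without knowing the Lipschitz constant, but never lets the step grow. Lassplore [12] removes that restriction. It compares its curvature estimate with the curvature just observed, and rescales the estimate by a function h of their ratio. Its authors use a simple two-valued h and leave other choices for future work. It is natural to expect that h affects only constants, and we ask whether this is so.

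Many related line searches have since been analyzed [4, 15, 18]. Their guarantees are O(1/k²) in general and linear under strong convexity, as in the recent framework of Zhang and Yan [20]. Local analyses based on identifying the active constraints also give linear rates [11]. Superlinear rates are known for methods with a different search direction, such as quasi-Newton methods [17], gradient methods with learned matrix step sizes [10], and restarted conjugate gradients with exact line searches [5].

For scalar step sizes, the closest results concern the gradient method without momentum. The Barzilai–Borwein rule is superlinear on two-dimensional quadratics [1], and Yuan's rule terminates on them [19]. Fletcher's rule [8] terminates on general quadratics if it stores as many gradients as there are dimensions. Cyclic rules reuse one Rayleigh quotient for several steps [9]. Experiments and a simplified model suggest that they are superlinear when the cycle is long relative to the dimension [6, 7], but the rate proved in [7] is linear.

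In this paper, we construct a choice of h with which Lassplore converges superlinearly in every dimension. The result covers non-quadratic objectives and polyhedral constraints, and every step passes the original acceptance test. We borrow the reuse of a step size from [6, 9], its random relaxation from [16], and the idea of tracking logarithms of eigencomponents from [1, 6]. Two ingredients are new. The first is a way to measure, from τ alone, how closely an eigenvalue can be approached without failing the test. The second is a pair of potential functions showing that this accuracy keeps improving.

**Organization:** Section 2 states the problem and Section 3 reviews the method. Section 4 presents the new scheme, Section 5 analyzes it, and Section 6 concludes. All proofs are in the Appendix.

## 2. SPARSE LOGISTIC REGRESSION

Given samples $a_i\in\mathbb R^n$, labels $b_i\in\{-1,+1\}$ and parameters $z>0$, $\rho\ge0$, the problem studied in [12] is

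$$\min_{w,c}\ \frac1m\sum_{i=1}^m\log\big(1+e^{-b_i(w^Ta_i+c)}\big)+\frac\rho2\|w\|^2\quad\text{subject to }\|w\|_1\le z. \tag{1}$$

We treat the more general problem $\min_{x\in G}g(x)$, where $G$ is a polyhedron and $g$ is convex with an $L$-Lipschitz gradient. Let $x^*$ be a solution, let $g^*=g(x^*)$, and write

$$D(x,s)=g(x)-g(s)-\langle g'(s),x-s\rangle.$$

Let $F$ be the smallest face of $G$ containing $x^*$, and let $V$ be the subspace parallel to $F$. Our local results use the standard nondegeneracy conditions.

**Assumption 1.** (a) The vector $-g'(x^*)$ lies in the relative interior of the normal cone of $G$ at $x^*$. (b) The Hessian of $g$ is Lipschitz near $x^*$, and the restriction $H$ of $g''(x^*)$ to $V$ is positive definite.

Suppose that the constraint in (1) has a positive multiplier. Then (a) says that the partial derivative of each unselected feature is strictly smaller in modulus than the multiplier. Condition (b) holds if $\rho>0$, or if the selected feature columns and the all-ones column are linearly independent.

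We denote the distinct eigenvalues of $H$ by $\lambda_1<\dots<\lambda_d$. The eigenspace of $\lambda_l$ is called *mode* $l$, and $y_{[l]}$ is the component of $y$ in it.

## 3. NESTEROV'S METHOD

### 3.1 The Algorithm

Algorithm 1 is Algorithm 3 of [12] with the strong convexity bound $\tilde\mu=0$, which is always valid. We write it with the auxiliary sequence $v_k$. The Euclidean projection onto $G$ is $\pi_G$.

**Algorithm 1** Lassplore

**Input:** $x_0=v_0\in G$, $\gamma_0>0$, $L_0>0$. For $k=0,1,\dots$:

1. Find $\alpha_k\in(0,1)$ with $L_k\alpha_k^2=(1-\alpha_k)\gamma_k$.
2. Set $s_k=x_k+\alpha_k(v_k-x_k)$ and $x_{k+1}=\pi_G(s_k-g'(s_k)/L_k)$. If $x_{k+1}=s_k$, stop, since this point is optimal.
3. Set $q_k=2D(x_{k+1},s_k)/\|x_{k+1}-s_k\|^2$. If $q_k>L_k$, *backtrack*: double $L_k$ and return to Step 1.
4. Set $\gamma_{k+1}=(1-\alpha_k)\gamma_k$ and $v_{k+1}=x_k+(x_{k+1}-x_k)/\alpha_k$.
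5. Set $\tau=L_k/q_k$ and $L_{k+1}=h(\tau)L_k$.

Each pass through Steps 1–3 is a *trial*. The number $q_k$ is the curvature of $g$ along the step. The following guarantee does not depend on how $h$ is chosen.

**THEOREM 1** (cf. [12, 14]). *If $L_k\le\bar L$ for all $k$, then $\gamma_k\le4\bar L/k^2$ and*

$$\frac{g(x_k)-g^*}{\gamma_k}+\frac12\|v_k-x^*\|^2\le R:=\frac{g(x_0)-g^*}{\gamma_0}+\frac12\|x_0-x^*\|^2 .$$

### 3.2 The Original Line Search Scheme

In [12], $h(\tau)=0.8$ for $\tau>5$ and $h(\tau)=1$ otherwise. This choice gives at most linear convergence, even on quadratics.

**THEOREM 2.** *Let $g$ be a strongly convex quadratic and let $G$ be the whole space. Suppose that $L_0\ge4\lambda_1$ and $(x_0-x^*)_{[1]}\neq0$. With the above $h$, or with $h\equiv1$,*

$$\|x_k-x^*\|+\|x_{k-1}-x^*\|\ge e^{-O(k)}.$$

## 4. A SUPERLINEAR LINE SEARCH SCHEME

From now on, asymptotic notation refers to $k\to\infty$. Implied constants may depend on the problem and the input, but never on random draws. If the algorithm stops, every convergence claim counts as fulfilled.

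### 4.1 The Iteration Near the Solution

Define the state $\zeta_k=(\xi_k,p_k)$ and the energy $E_k$ by

$$\xi_k=x_k-x^*,\qquad p_k=\sqrt{\gamma_k}\,(v_k-x_k),\qquad E_k=g(x_k)-g^*+\tfrac12\|p_k\|^2 .$$

**LEMMA 1.** *Let Assumption 1 hold, and suppose that $L_k\le\bar L$ and $h(\tau)\ge1/\tau$ always. If $V=\{0\}$, the algorithm stops. Otherwise, the following hold from a deterministic iteration $k_0$ on.*

*(i) We have $\xi_k,p_k\in V$, and every trial value $L'$ lies in $[\lambda_1/2,\bar L]$. Put $\eta=1/\sqrt{L'}$ and $\sigma=\sqrt{1-\alpha_k}$. Then $\sigma=1-O(1/k)$. The search point $x^*+y$, the next state and the observed curvature satisfy*

$$y=\xi+\sigma\eta p,\qquad \xi^+=y-\eta^2Hy+O(\|y\|^2),\qquad p^+=\sigma^2(\xi^+-\xi)/\eta, \tag{2}$$

$$q=\mathcal R(y)+O(\|y\|),\qquad \mathcal R(y)=\frac{\sum_l\lambda_l^3\|y_{[l]}\|^2}{\sum_l\lambda_l^2\|y_{[l]}\|^2}. \tag{3}$$

*(ii) The energy is nonincreasing, $E_k\asymp\|\zeta_k\|^2$, and $E_k\le e^{-\Omega(k)}$.*

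Without its quadratic remainder, (2) acts on mode $l$ by the matrix

$$M_l=\begin{pmatrix}\omega_l&\sigma\eta\,\omega_l\\-\sigma^2\eta\lambda_l&\sigma^3\omega_l\end{pmatrix},\qquad \omega_l=1-\lambda_l\eta^2,\qquad \det M_l=\sigma^3\omega_l. \tag{4}$$

We write $A_l(\eta)$ for this matrix at $\sigma=1$.

If $\omega_l\asymp\delta$ is small, a product of two matrices (4) has norm $O(\delta)$ and determinant $\asymp\delta^2$. Both of its singular values are therefore $\asymp\delta$. Thus

$$\text{two steps with }L'-\lambda_l\asymp\delta\text{ multiply the norm of mode }l\text{ by a factor}\asymp\delta. \tag{5}$$

To use (5), we must locate an eigenvalue and pass the test in Step 3. Suppose that one mode exceeds all others by a factor $e^X$. By (3), $q$ is then within about $e^{-2X}$ of its eigenvalue, and two successive values of $q$ typically differ by about that much. A margin $\delta$ with $e^{-2X}\ll\delta\ll e^{-X}$ is large enough to pass the test and small enough to push this mode below the next one. This motivates the scheme.

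### 4.2 Proposed Scheme

We name each iteration after the factor $h$ that produces its first trial value. All random draws are independent.

| Type | Factor $h(\tau)$ | Random draw |
|---|---|---|
| hold | $1$ | none |
| probe | $\theta/\tau$ | $\theta$ uniform on $[1.5,\,2]$ |
| aim | $(1+\delta)/\tau$ | $\nu$ uniform on $[0.6,\,0.9]$ |

An aim always follows a probe. It uses the $\theta$ of that probe in

$$\delta=\big(\min\{1,\ |\tau/\theta-1|+e^{-2B}\}\big)^{\nu}. \tag{6}$$

The floor $e^{-2B}$ absorbs the non-quadratic part of $g$. Whenever $q_k=0$, we use $h=1$.

**Algorithm 2** The Proposed Choice of $h$

Divide the iterations $k\ge1$ into epochs. In an epoch starting at iteration $k$:

1. Set $N=\lceil k^{1/10}\rceil$ and $T=2\lceil\sqrt{\log k}\,\rceil+4$. Draw $B$ uniformly from $\{e,e^2,\dots,e^{2N}\}$.
2. *Opening.* Make one probe, and then a number of holds drawn uniformly from $\{1,\dots,N^6\}$.
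3. Run $N$ *cycles*. A cycle consists of two probes, one aim and $T-1$ holds. If the aim or a hold backtracks, the cycle ends after that iteration.

**THEOREM 3.** *Run Algorithm 1 with Algorithm 2, and let $\bar L=\max\{L_0,2L\}$.*

*(i) On every run, $L_k\le\bar L$ and $g(x_k)-g^*\le4\bar LR/k^2$.*

*(ii) Under Assumption 1, almost surely either the algorithm stops at $x^*$ or, for all large $k$,*

$$g(x_k)-g^*\le\exp\big(-\exp(k^{1/10})\big).$$

*The same bound holds for $\|x_k-x^*\|^2$, up to a constant factor.*

We now compare the scheme with that of [12]. First, its worst-case guarantee is the same, and it needs no knowledge of $L$, $H$ or the dimension. Second, it adds no vector storage and no vector operation to a trial. By Lemma 1, late iterations use $O(1)$ trials each, so convergence is also superlinear per gradient evaluation. Third, it breaks the linear barrier of Theorem 2. This does not contradict the lower bounds of [14], in which the dimension grows with the number of iterations.

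## 5. CONVERGENCE ANALYSIS

### 5.1 Levels and Gaps

Fix an epoch starting at a large iteration $k$, and condition on the past and on $B$. Write $\|\zeta_k\|=e^{-W}$, so that $W=\Omega(k)$ by Lemma 1.

The *linearized state* $\hat\zeta=(\hat\xi,\hat p)$ starts from $e^W\zeta_k$ and evolves by the matrices (4), using the values of $\eta$ and $\sigma$ accepted by the actual algorithm. For a trial, let $\hat y=\hat\xi+\sigma\eta\hat p$.

**LEMMA 2.** *Throughout the epoch, $\|e^W\zeta-\hat\zeta\|\le e^{-0.9W}$ and $\|\hat\zeta\|=O(1)$. Every trial with $\|\hat y\|\ge e^{-W/4}$ has $q=\mathcal R(\hat y)+O(e^{-W/2})$.*

The *level* of mode $l$ is $u_l=\log\|\hat\zeta_{[l]}\|$. Modes that vanish in $\hat\zeta$ remain zero and are ignored. The *gaps* are the differences between consecutive levels in sorted order. We denote by $i$ and $j$ the modes with the highest and second highest levels, and by $X=u_i-u_j$ the top gap. If there is only one nonzero mode, we set $X=\infty$.

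The opening separates the levels.

**LEMMA 3.** *With probability at least $3/4$, all gaps are at least $N^5$ after the opening.*

### 5.2 Cycles and Epochs

Once the levels are separated, a cycle moves the top level down and nearly fixes the others.

**LEMMA 4.** *Let $N^4\le B\le W/100$. Suppose that a cycle starts with $u_i>-B$ and all gaps at least $N^4$. There is an event $\mathcal G$ of probability $1-o(1/N)$, determined by the two probes, on which the following hold.*

*(a) If $X\ge B$, then $\|\hat\zeta\|=O(e^{-B})$ after four iterations.*

*(b) If $X<B$, the cycle lowers $u_i$ by $J+O(\log k)$ and changes every other level by $O(\log k)$. Given the probes, $J$ is uniform on a subinterval of $[1.1K,\,1.9K]$ of length at least $K/2$, where*

$$K=X\ \text{ if } j>i\ \text{ (a short cycle)},\qquad K=TX/2\ \text{ if } j<i\ \text{ (a long cycle)}.$$

The acceptance test interrupts a short cycle, but the mode that comes to the top then has a larger index. Hence any $d$ consecutive cycles of type (b) include a long one. A short cycle roughly preserves the product of the gaps, and a long cycle multiplies it by about $T$. This yields the next lemma, from which Theorem 3 follows.

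**LEMMA 5.** *If $N^4\le B\le W/100$, then with probability at least $1/2$ the epoch multiplies the energy by at most $e^{-B}$.*

## 6. CONCLUSION

We have shown that the rescaling factor in the line search of Lassplore can change the type of convergence. A randomized factor makes the method superlinear on nondegenerate sparse logistic regression problems, and on smooth convex problems over polyhedra under the same nondegeneracy conditions. The worst-case guarantee is unchanged.

The superlinear bound is asymptotic and assumes exact arithmetic. Its onset depends on the spectrum of $H$ and may be very late. We have run no experiments and claim no speedup at machine precision, and we have not optimized the exponent $1/10$. It remains open whether one deterministic function $h$, used at every iteration, can be superlinear in every dimension.

## APPENDIX

**Proof of Theorem 1:** For every $x\in G$,

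$$g(x_{k+1})+\tfrac{L_k}2\|x-x_{k+1}\|^2\le g(x)-D(x,s_k)+\tfrac{L_k}2\|x-s_k\|^2. \tag{7}$$

Indeed, the right side is an $L_k$-strongly convex function of $x$. It is minimized over $G$ at $x_{k+1}$, where it is at least $g(x_{k+1})$ by Step 3.

Take $x=(1-\alpha_k)x_k+\alpha_kx^*$. Then $x_{k+1}-x=\alpha_k(v_{k+1}-x^*)$ and $s_k-x=\alpha_k(v_k-x^*)$. Use convexity, subtract $g^*$, and divide by $\gamma_{k+1}=L_k\alpha_k^2$. This shows that the quantity in the theorem is nonincreasing. Finally,

$$\gamma_{k+1}^{-1/2}-\gamma_k^{-1/2}=\frac{1-\sqrt{1-\alpha_k}}{\sqrt{\gamma_{k+1}}}\ge\frac1{2\sqrt{L_k}},$$

and summing gives the bound on $\gamma_k$. □

**Proof of Lemma 1:** We first identify the face, following [3]. All limits below come from Theorem 1 and are uniform over the choices of $h$.

Assumption 1 makes $x^*$ the unique solution, so $x_k\to x^*$. Moreover, $p_k\to0$ and

$$2D(x_{k+1},s_k)\le L_k\|x_{k+1}-s_k\|^2=\gamma_{k+1}\|v_{k+1}-v_k\|^2\to0 .$$

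Since $\|g'(x)-g'(s)\|^2\le2L\,D(x,s)$, we get $g'(s_k)\to g'(x^*)$. The vector $L_k(s_k-x_{k+1})-g'(s_k)$ is normal to $G$ at $x_{k+1}$ and tends to $-g'(x^*)$. There are finitely many normal cones, all closed, so eventually $-g'(x^*)$ is itself normal at $x_{k+1}$. By Assumption 1(a), this means $x_{k+1}\in F$.

Step 4 gives $p_{k+1}=(1-\alpha_k)\sqrt{L_k}\,(x_{k+1}-x_k)$. Hence eventually $p_k\in V$ and $s_k\in x^*+V$. If $V=\{0\}$, the algorithm stops. Otherwise, convexity and Assumption 1(b) give

$$\|g'(s)-g'(x^*)\|=\Omega(\min\{1,\|s-x^*\|\})\quad\text{for }s\in x^*+V,$$

so $s_k\to x^*$. Therefore $q_k\ge\lambda_1/2$ eventually. Since $h(\tau)\ge1/\tau$, all later trial values satisfy $L'\geq\lambda_1/2$, and $\alpha_k\le\sqrt{\gamma_k/L'}=O(1/k)$.

In any such trial, Steps 1 and 2 give $y=\xi+\sigma\eta p$, which tends to zero. Let $r=Hy+O(\|y\|^2)$ be the component of $g'(x^*+y)$ in $V$. The point $x^*+y-\eta^2r$ lies in the relative interior of $F$. The normal cone there spans $V^\perp$, and by Assumption 1(a) it contains the $V^\perp$ component of $-g'(x^*+y)$. So this point is the projection in Step 2, which proves (2). The step is parallel to $r$, so $q=\langle r,Hr\rangle/\|r\|^2+O(\|y\|)$, which proves (3).

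For (ii), $E_k\asymp\|\zeta_k\|^2$ because $g'(x^*)\perp V$ and $H\succ0$. Taking $x=x_k$ in (7) gives

$$E_{k+1}\le E_k-D(x_k,s_k)\le E_k-\Omega(\|p_k\|^2).$$

Since $p^+=\sigma^2(\sigma p-\eta r)$ and $\|r\|\asymp\|y\|$, we have $\|\zeta_k\|=O(\|p_k\|+\|p_{k+1}\|)$. Hence $E_{k+2}\le(1-\Omega(1))E_k$. □

**Proof of Theorem 2:** For an unconstrained quadratic, (2)–(4) hold without remainders from $k=0$. The estimate is lowered only if $L_k>5q_k\ge5\lambda_1$. Thus $4\lambda_1\le L_k\le\max\{L_0,2L\}$ always, and $\omega_1\ge3/4$.

Also $\alpha_k^2/(1-\alpha_k)\le\gamma_0/(4\lambda_1)$, so $\sigma=\Omega(1)$. The matrices $M_1$ therefore have bounded inverses, and $\|\zeta_k\|\ge e^{-O(k)}$. By (2), $\|\zeta_k\|=O(\|\xi_k\|+\|\xi_{k-1}\|)$. □

**Proof of Lemma 2:** By Lemma 1(ii), $\|\zeta\|=O(e^{-W})$ throughout the epoch. Each iteration multiplies the discrepancy $\|e^W\zeta-\hat\zeta\|$ by $O(1)$ and adds $O(e^{-W})$. There are $O(k^{3/5})=o(W)$ iterations, which proves the first two claims.

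The function $\mathcal R$ is homogeneous of degree zero and smooth away from the origin. So $|\mathcal R(y)-\mathcal R(\hat y)|=O(e^{-0.9W}/\|\hat y\|)$, and the last claim follows from (3). □

**Proof of Lemma 3:** A probe accepts a value $2^b\theta q$, where $q\asymp1$ is determined by the past and $0\le b\le O(1)$. A union bound over $b$ shows that

$$\text{the value accepted by a probe has conditional density }O(1). \tag{8}$$

The eigenvalues of $A_l(\eta)$ solve $\mu^2-2\omega_l\mu+\omega_l=0$. If one has modulus $t$, then $\lambda_l/L'$ equals one of

$$1-t^2,\qquad \frac{(1-t)^2}{1-2t},\qquad \frac{(1+t)^2}{1+2t}.$$

The ratio of two different functions in this list is a nonconstant rational function, and $\lambda_l/\lambda_{l'}\ne1$ for $l\neq l'$. Hence two modes have eigenvalues of equal modulus for only finitely many $L'$. Add $\lambda_1,\dots,\lambda_d$ to this finite set.

The holds can only double the probe's value, and they do so $O(1)$ times. By (8), with probability at least $0.9$ all the resulting values stay a fixed distance from the finite set. By compactness, the corresponding matrices $A_l$ have bounded inverses and uniformly conditioned eigenbases. The logarithms of eigenvalue moduli belonging to different modes differ by $\Omega(1)$.

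Imagine running all $N^6$ holds, and consider a stretch on which $L'$ is constant. There $M_l=A_l+O(1/k)$.

- If $\omega_l>0$, then $A_l$ is conjugate to $\sqrt{\omega_l}$ times a rotation. In the adapted norm, each step multiplies the norm of the mode by $\sqrt{\omega_l}+O(1/k)$.
- If $\omega_l<0$, the eigenvalues are real and $|\mu_1|-|\mu_2|=2|\omega_l|=\Omega(1)$. Use the norm $\max\{\|z_1\|,\|z_2\|\}$ in eigencoordinates. Once $\|z_1\|\ge\|z_2\|$, this inequality persists and the factor per step is $|\mu_1|+O(1/k)$. Before that it is $|\mu_2|+O(1/k)$, apart from one transition step.

Since $N^6/k\to0$, the holds split into $O(1)$ intervals on each of which every level is affine in time up to $O(1)$. The slopes of different modes differ by $\Omega(1)$. So some gap is below $N^5$ at only $O(N^5)$ of the $N^6$ possible end times. The end time is independent and uniform, and the claim follows. □

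**Proof of Lemma 4:** The levels $u_l$ refer to the start of the cycle. Note that $e^{O(T)}=k^{o(1)}$.

*Step 1: the event $\mathcal G$.* Let $\eta_1$ correspond to the accepted value of the first probe, and $\eta_2$ to the first trial value of the second. By (8), the pair $(\eta_1,\eta_2)$ has density $O(1)$ on a fixed rectangle.

Put $\eta_*=\lambda_i^{-1/2}$ and $z_l=e^{-u_l}\hat\zeta_{[l]}$. Define

$$y_l^1=(1,\eta_1)z_l,\qquad y_l^2=(1,\eta_2)A_l(\eta_1)z_l,$$

$$y_l^{t+3}=(1,\eta_*)A_l(\eta_*)^tA_l(\eta_2)A_l(\eta_1)z_l .$$

Here $0\le t<T$ for $l\ne i$, and $t\in\{0,1\}$ for $l=i$. If a second mode exists, define also

$$Q=\|y_j^1\|^2\|y_i^2\|^2-\|y_j^2\|^2\|y_i^1\|^2 .$$

These are polynomials in $(\eta_1,\eta_2)$ of degree at most 8. We claim that each has a coefficient of norm at least $e^{-O(T)}$.

For $y_l^1$ this is clear, and for $y_l^2$ it follows by setting $\eta_1=0$, since $A_l(0)=I$.

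For $y_l^{t+3}$, let $\phi=(1,\eta_*)A_l(\eta_*)^t$. If $l\ne i$, then $A_l(\eta_*)$ is invertible, so $\|\phi\|\ge e^{-O(T)}$. If $l=i$, then $\phi$ is $(1,\eta_*)$ or $(-1,0)$. Write $z_l=(\xi,p)$ and set $\eta_1=0$. The polynomial becomes

$$(1-\lambda_l\eta_2^2)(\phi_1\xi+\phi_2p)+\eta_2(1-\lambda_l\eta_2^2)\phi_1p-\lambda_l\eta_2\phi_2\xi .$$

It vanishes identically only if $\phi=0$ or $z_l=0$. By compactness, it has a coefficient of norm $\Omega(\|\phi\|)$.

For $Q$, setting $\eta_2=0$ gives the nonzero polynomial

$$\big((1-\lambda_i\eta_1^2)^2-(1-\lambda_j\eta_1^2)^2\big)\|y_i^1\|^2\|y_j^1\|^2,$$

and compactness applies again. This proves the claim.

We now use the Remez-type inequality of [2]. If a real polynomial $P$ of degree at most 8 has a coefficient of modulus at least 1, then the part of a fixed rectangle on which $|P|\le\varepsilon$ has area $O(\varepsilon^{1/8})$. For a vector polynomial, we apply it to one coordinate.

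Let $\mathcal G$ be the event that all the polynomials above have norm at least $k^{-9/10}$. There are $O(T)$ of them, so $\mathcal G$ fails with probability at most $k^{-9/80+o(1)}=o(1/N)$. Assume $\mathcal G$ from now on.

Suppose that the aim uses $\eta=\eta_*+O(1/k)$, as we verify in Step 2. Until a trial after the first probe is rejected, the normalized components $e^{-u_l}\hat y_{[l]}$ then differ from the corresponding $y_l^t$ by at most $e^{O(T)}/k$. For the two probes this holds without the supposition. Hence, for the listed modes and iterations,

$$e^{u_l}/k\le\|\hat y_{[l]}\|\le k\,e^{u_l}. \tag{9}$$

Every trial whose curvature we evaluate below has $\|\hat y\|\ge e^{-2B}/k$. Lemma 2 therefore applies, with error $O(e^{-50B})$.

*Step 2: the measurement.* Let $\bar X=\min\{X,B\}\ge N^4$. By (3), (9) and the separation of the levels, the two probes observe

$$q^{(t)}=\lambda_i+(\lambda_j-\lambda_i)\frac{\lambda_j^2\|\hat y_{[j]}\|^2}{\lambda_i^2\|\hat y_{[i]}\|^2}+O(e^{-2\bar X-N}),\qquad t=1,2. \tag{10}$$

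The middle term is absent if $X=\infty$. In all cases, $|q^{(t)}-\lambda_i|\le k^{O(1)}e^{-2\bar X}$. Since $\theta\ge1.5$, the second probe is accepted at once, and so $\tau/\theta=q^{(1)}/q^{(2)}$.

If $X<B$, subtract the two instances of (10). The main terms differ in modulus by at least $\Omega(e^{-2X})(|Q|-O(1/k))$. Thus $|q^{(1)}-q^{(2)}|\ge e^{-2X}/k$. Whether or not $X<B$, formula (6) now gives

$$\delta=e^{-\nu Z},\qquad Z=2\bar X+O(\log k),$$

where $Z$ is determined by the probes. So $\nu Z$ is uniform on a subinterval of $[1.1\bar X,\,1.9\bar X]$ of length at least $\bar X/2$.

In particular, $k^{O(1)}e^{-2\bar X}=o(\delta)$ and $\delta=o(1/k)$. The aim therefore tries

$$L'=\lambda_i\big(1+(1+o(1))\delta\big),$$

which justifies the supposition in Step 1.

*Step 3: the aim and the first hold.* By (9), both trials observe $q\le\lambda_i+k^{O(1)}e^{-2\bar X}<L'$, so both are accepted. The probes changed the level of mode $i$ by $O(\log k)$, and raised it by at most $O(1)$. By (5), the next two steps lower it by $\nu Z+O(1)$. No other level has risen by more than $O(1)$. Since $u_i\le O(1)$ by Lemma 2, this proves (a).

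*Step 4: the remaining holds.* Let $X<B$. Mode $i$ now lies at least $0.1X-O(1)$ below $u_j$. By (9), mode $j$ dominates $\hat y$ in each further trial with the value $L'$. Such a trial observes $q=\lambda_j+o(1)$.

If $j<i$, all these trials are accepted, so the value $L'$ is used $T$ times. By (5), the level of mode $i$ falls by $T\nu Z/2+O(\log k)$. For $l\ne i$, we have $\hat\xi^+_{[l]}=\omega_l\hat y_{[l]}$ with $|\omega_l|=\Omega(1)$. By (9), the level of mode $l$ ends at $u_l+O(\log k)$.

If $j>i$, the second hold backtracks, and the cycle ends with one step at a value of at least $2\lambda_i$. In that step $\omega_i\ge1/2$, so the level of mode $i$ changes by $O(1)$. For $l\ne i$, (9) gives $\|\hat\xi_{[l]}\|=\Omega(e^{u_l}/k)$ just before the step. The identity $\hat\xi=\hat\xi^+-\eta\hat p^+/\sigma^2$ shows that $\|\hat\zeta^+_{[l]}\|=\Omega(e^{u_l}/k)$, whatever value is accepted. Thus mode $i$ falls by $\nu Z+O(\log k)$, and the other levels change by $O(\log k)$. □

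**Proof of Lemma 5:** Assume the conclusion of Lemma 3. We show that the epoch then succeeds with probability $1-o(1)$.

Call a cycle *regular* if it starts with all gaps at least $N^4$, with $u_i>-B$, and with $X<B$. For a regular cycle on $\mathcal G$, define

$$\Lambda=\max\Big\{1,\ \frac{K}{\min_{l\ne i}|u_i-J-u_l|}\Big\}.$$

Given the probes, Lemma 4 implies

$$\Pr(\Lambda>t)\le4d/t\qquad(t\ge1). \tag{11}$$

Call a regular cycle *good* if $\mathcal G$ holds and $\Lambda\le N^2$. With probability $1-o(1)$, every regular cycle of the epoch is good.

Consider the ideal move that replaces $u_i$ by $u_i-J$ and fixes the other levels. It deletes the top gap $X$. It then either creates a new bottom gap of size at least $K/\Lambda$, or splits a gap $\Delta$ into two parts. The smaller part is at least $K/\Lambda$ and the larger is at least $\Delta/2$.

In a good cycle, all the ideal gaps are at least $N^2$. The actual levels therefore have the same order as the ideal ones, and the actual gaps differ from the ideal ones by factors $1+o(1/N)$.

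*No gap becomes small.* By (11), there is a constant $\epsilon>0$, depending only on $d$, such that $\mathbb E(2\Lambda)^\epsilon\le1+1/(4d)$. Define

$$\Psi=\sum_{\text{gaps }\Delta}\Delta^{-\epsilon}-\frac{i}{4d}X^{-\epsilon}.$$

This is a combination of the terms $\Delta^{-\epsilon}$ with weights in $[3/4,1]$. The ideal move increases the sum by at most

$$(\Lambda/K)^\epsilon+(2^\epsilon-1)(\Lambda/K)^\epsilon-X^{-\epsilon}=(2\Lambda/K)^\epsilon-X^{-\epsilon}.$$

In a short cycle, the top index increases and the new top gap is at most $J-X\le X$. So the subtracted term grows by at least $X^{-\epsilon}/(4d)$. In a long cycle, it shrinks by at most $X^{-\epsilon}/4$. The increase of $\Psi$ in the two cases is therefore at most

$$X^{-\epsilon}\Big((2\Lambda)^\epsilon-1-\frac1{4d}\Big)\qquad\text{and}\qquad X^{-\epsilon}\Big((4\Lambda/T)^\epsilon-\frac34\Big).$$

Both have nonpositive conditional expectation for large $k$.

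Let $\Psi_t$ be the value of $\Psi$ after $t$ cycles if all of them were good, and zero otherwise. Then $(1+1/N)^{-t}\Psi_t$ is a nonnegative supermartingale, and $\Psi_0\le dN^{-5\epsilon}$. A gap below $N^4$ forces $\Psi\ge\frac34N^{-4\epsilon}$. By the maximal inequality, the initial run of good cycles produces such a gap with probability $O(N^{-\epsilon})=o(1)$.

*The product of the gaps grows.* Let

$$\Pi=\prod_{\text{gaps }\Delta}\min\{\Delta,B^2\}.$$

Initially $\Pi\ge1$, and always $\log\Pi\le2d\log B\le4dN$. In a regular cycle, $X<B$ and $K\le TB\le B^2$. So the ideal move multiplies $\Pi$ by at least $K/(2\Lambda X)$.

Suppose that all $N$ cycles are good. Short cycles increase the top index, so at least $\lfloor N/d\rfloor$ cycles are long. Then $\log\Pi$ increases by at least

$$\lfloor N/d\rfloor\log(T/2)-\sum\log(2\Lambda)-O(1).$$

By (11), the sum over good cycles has expectation $O(N)$. By Markov's inequality, it is at most $N\sqrt{\log T}$ with probability $1-o(1)$. In that case the increase exceeds $4dN$ for large $k$, which is impossible.

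*Conclusion.* With probability $1-o(1)$, some cycle is not regular, and the first such cycle starts with all gaps at least $N^4$. So at its start either $u_i\le-B$, or $u_i>-B$ and $X\ge B$. In the first case $\|\hat\zeta\|=O(e^{-B})$ already. In the second, Lemma 4(a) gives the same bound with probability $1-o(1)$. By Lemmas 1 and 2, the energy has then been multiplied by $O(e^{-2B})\le e^{-B}$, and it never increases afterwards. □

**Proof of Theorem 3:** We always have $q\le L$. A probe or an aim starts from a value in $[q,2q]$, a hold keeps the previous value, and only values below $L$ are doubled. Hence $L_k\le\bar L$ and $h(\tau)\ge1/\tau$. Part (i) follows from Theorem 1, and Lemma 1 applies.

For (ii), let $U=\log(1/E)$, which is nondecreasing from $k_0$ on and satisfies $U_k=\Omega(k)$. At the start of a late epoch, $W=U/2+O(1)\ge U/3$. With probability $1/(2N)$, the epoch draws the largest available $B$ not exceeding $U/300$. This value satisfies

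$$N^4\le\min\{U/900,\ e^{2N}\}\le B\le W/100 .$$

Call an epoch successful if it increases $U$ by at least $\min\{U/900,e^{2N}\}$. By Lemma 5, each late epoch is successful with conditional probability at least $1/(4N)$.

The interval $[k/2,k]$ contains $\Omega(k^{2/5})$ complete epochs, each with conditional success probability $\Omega(k^{-1/10})$. By comparison with a binomial variable, at least $k^{1/5}$ of them succeed, except with probability $\exp(-\Omega(k^{3/10}))$. When they do,

$$U_k\ge\min\Big\{(1+1/900)^{k^{1/5}},\ \exp\big(2(k/2)^{1/10}\big)\Big\}\ge\exp(k^{1/10})$$

for large $k$. The failure probabilities are summable, so the Borel–Cantelli lemma gives this inequality for all large $k$, almost surely. Finally, $g(x_k)-g^*\le E_k$ and $\|x_k-x^*\|^2=O(E_k)$. □
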